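# Global Convergence of Extrapolated ADMM for Low-Rank Plus Sparse Deep Image Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic MRI series can be reconstructed without training data by generating their low-rank and sparse parts with two untrained networks. Sun et al. (2026) fit these networks by an extrapolated ADMM (eADMM). They state that its Lyapunov function converges if the iterates are bounded and the inner fits do not increase their loss. We show that this statement needs a stronger hypothesis, and we prove much stronger conclusions for the same algorithm. If each fit reduces its residual by a factor $q<1/3$, the reconstruction converges to a global minimizer along a path of finite length, and it does so linearly for almost every measurement vector. This holds for any architecture and any inner solver, with no boundedness assumption. The constant $1/3$ is sharp. The extrapolation parameters for which the result holds at all penalties are exactly those with $\alpha+\beta\le1$. We then remove the assumption on the fits for networks with nondegenerate Jacobians, including wide random ReLU generators. There, any fixed number of gradient steps per iteration, even one, makes the weights converge to a global minimizer.

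## 1 Introduction

Dynamic magnetic resonance imaging (MRI) must recover a whole image series from a fraction of its Fourier samples. Classical methods make up for the missing data through sparsity [2] or a low-rank plus sparse (L+S) decomposition [3]. The deep image prior (DIP) [4] instead fits an untrained network to a single scan, and it can be combined with explicit regularizers through ADMM [5].

Sun et al. [1] join these ideas. They use one DIP network for each L+S component and train both by eADMM. Their main theorem [1, Theorem 3.8] assumes bounded iterates, inner fits that are monotone up to summable errors, and a bound on the extrapolation. It asserts that cluster points exist and that a Lyapunov sequence $\Psi^k$ converges. Criticality of the cluster points is stated under the further assumption that four sequences of increments vanish. Convergence of the iterates is left open.

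The general theory does not settle the question. Standard analyses of nonconvex ADMM control the multiplier through a block that enters the constraint linearly and has a smooth objective. This is so for linear constraints [6] and for nonlinear ones [7, 8, 9]. Here the linear blocks carry the nuclear and $\ell_1$ norms. Lin et al. [10] recently allowed a nonsmooth last block. They obtain KKT points for a linear coupling, under subtransversality and a large penalty. Latorre et al. [11] treat ADMM with a near-isometric generator and a strongly convex loss. The closest global results for DIP are those of Buskulic, Fadili and Quéau [12], for gradient and inertial training of smooth losses. The L+S objective is neither smooth nor strongly convex.

We analyze the algorithm of [1] unchanged, with constant penalties and the full dual step. Our contributions are the following.

- **Global convergence for any inner solver.** If every fit reduces its residual by a factor $q<1/3$, the network outputs converge to a global minimizer, linearly for almost all data (Theorem 3.7). Boundedness of the images and multipliers, and the vanishing of their increments, become conclusions. Our extrapolation range contains that of [1].
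- **A fixed number of gradient steps.** For nondegenerate networks we assume nothing about the trajectory, and we prove that the weights converge too (Theorem 3.10). This covers wide random ReLU generators, and smooth networks of any size with an output bias.
- **Sharpness.** Convergence fails at $q=1/3$. For every $q>1/3$, even $\Psi^k$ can oscillate. The hypothesis in [1] is $q=1$, so [1, Theorem 3.8(ii)] does not hold as stated. The penalty-free range $\alpha+\beta\le1$ is also exact (Section 4).

Several of our tools are known. The finite-length argument follows Attouch and Bolte [15]. Comparing consecutive optimality conditions is a device from convex ADMM [16], where relative error tests also appear [23]. Confining the weights to a ball on which the Jacobian stays nondegenerate comes from the theory of overparameterized networks [13, 14]. The new ingredients are two Lyapunov functions, (9) and (19), built from the fitting residuals instead of the augmented Lagrangian.

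## 2 Preliminaries

### 2.1 The low-rank plus sparse model & its growth

We regard complex matrices as a real Euclidean space with the Frobenius norm. An image series is a matrix $X\in\mathbb C^{n\times T}$, and the acquired samples are $Y=AX+\text{noise}$. The L+S objective is

$$
F(V,U)=f(V,U)+g(V)+h(U), \tag{1}
$$

where

$$
f(V,U)=\tfrac12\|Y-A(V+U)\|^2,\qquad g(V)=\lambda_L\|V\|_*,\qquad h(U)=\lambda_S\|WU\|_1 .
$$

Throughout, $A\ne0$ and $W$ are linear, $\lambda_L,\lambda_S>0$, and $\ker A\cap\ker W=\{0\}$. The last condition holds for the identity and wavelet transforms proposed in [1]. The function $F$ is then convex and coercive. We write $F^\star$ for its minimum, $\mathcal Z^\star$ for its set of minimizers, and $\ell=\|A\|^2$.

**Lemma 2.1.** *For every $E>0$ there are $\kappa>0$ and $p\ge2$ such that*

$$
(F(Z)-F^\star)^{1-1/p}\le\kappa\operatorname{dist}(0,\partial F(Z))\qquad\text{whenever }F(Z)\le F^\star+E. \tag{2}
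$$

*There is a Lebesgue null set $\mathcal Y_0$, depending only on $A,W,\lambda_L,\lambda_S$, such that one can take $p=2$ for every $Y\notin\mathcal Y_0$.*

With Gaussian noise on the acquired samples, $Y\notin\mathcal Y_0$ almost surely. The second assertion combines generic nondegeneracy [19] with the approach of Zhou and So [18] to error bounds.

### 2.2 Deep image priors for the two components

Let $L(\theta_L)$ and $S(\theta_S)$ be the outputs of two networks with fixed latent inputs. We assume that they are continuous in the weights. With $\theta=(\theta_L,\theta_S)$ and $G(\theta)=(L(\theta_L),S(\theta_S))$, the problem posed in [1] is

$$
\min_\theta\ F(G(\theta)). \tag{3}
$$

It is nonconvex and nonsmooth. Any $\theta$ with $F(G(\theta))=F^\star$ is a global minimizer.

## 3 Convergence of eADMM for L+S DIP

### 3.1 The algorithm & its fitting residuals

Fix penalties $\rho_L,\rho_S>0$ and extrapolation parameters $\alpha,\beta\ge0$. Let $\rho_-$ and $\rho_+$ be the smaller and the larger penalty. On pairs we use the norm $\|(V,U)\|_\rho^2=\rho_L\|V\|^2+\rho_S\|U\|^2$ and its inner product. We write

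$$
Z^k=(V^k,U^k),\qquad G^k=(L^k,S^k)=G(\theta^k),\qquad D^k=(D_L^k,D_S^k).
$$

**Algorithm 1 (eADMM [1]).** Choose any $Z^0$ and $\theta^0$. Set $Z^{-1}=Z^0$ and $D^0=0$. For $k\ge0$:

1. Set $\bar U^k=U^k+\beta(U^k-U^{k-1})$ and
$$V^{k+1}=\arg\min_V\ f(V,\bar U^k)+g(V)+\tfrac{\rho_L}2\|V-L^k+D_L^k\|^2.$$
2. Set $\bar V^{k+1}=V^{k+1}+\alpha(V^{k+1}-V^k)$ and
$$U^{k+1}=\arg\min_U\ f(\bar V^{k+1},U)+h(U)+\tfrac{\rho_S}2\|U-S^k+D_S^k\|^2.$$
3. Obtain $\theta^{k+1}$ by approximately minimizing the fitting loss $\frac12\|Z^{k+1}+D^k-G(\theta)\|_\rho^2$, which separates over the two networks.
4. Set $D^{k+1}=D^k+Z^{k+1}-G^{k+1}$.

For constants $\delta_V,\delta_U>0$, the Lyapunov sequence of [1] is

$$
\Psi^k=F(Z^k)+\tfrac12\|Z^k-G^k+D^k\|_\rho^2-\tfrac12\|D^k\|_\rho^2+\tfrac{\delta_V}2\|V^k-V^{k-1}\|^2+\tfrac{\delta_U}2\|U^k-U^{k-1}\|^2 .
$$

Step 4 raises the augmented Lagrangian by $\|D^{k+1}-D^k\|_\rho^2$. This term is missing from the proof of [1, Lemma 3.4].

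Our starting point is that $D^{k+1}$ is the residual left *after* the fit in Step 3. The residual *before* the fit is

$$
R^{k+1}=(R_L^{k+1},R_S^{k+1})=Z^{k+1}+D^k-G^k,\qquad R^0:=0 .
$$

Let $\Delta^k=Z^k-Z^{k-1}$. For $k\ge1$ the definitions give

$$
Z^k-G^k=D^k-D^{k-1},\qquad G^k-G^{k-1}=R^k-D^k,\qquad \Delta^{k+1}=R^{k+1}-2D^k+D^{k-1}. \tag{4}
$$

### 3.2 Convergence analysis for an arbitrary inner solver

The lemmas, theorems and corollary are proved in Appendix A.

**Assumption 3.1.** $(\alpha+\beta)^2\le(1+\rho_L/\ell)(1+\rho_S/\ell)$.

**Assumption 3.2.** There are $q\ge0$ and $\varepsilon_k\ge0$ with $\sum_k\varepsilon_k<\infty$ such that

$$
\tfrac12\|D^{k+1}\|_\rho^2\le\tfrac{q^2}2\|R^{k+1}\|_\rho^2+\varepsilon_k\qquad(k\ge0). \tag{5}
$$

**Remark 3.3.** Adding the two inequalities of [1, Assumption 3.2] gives (5) with $q=1$. The case $q<1/3$ can be tested during a run: it holds if each inner loop reduces the fitting loss tenfold.

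Assumption 3.1 holds for all penalties when $\alpha+\beta\le1$. This includes the choice $\alpha=\beta=1/2$ that performs best in [1]. It also follows from [1, Assumption 3.3]. In the notation used there, that assumption gives $\tau_V>L_f(\alpha\eta_1+\beta\eta_2)$ and $\tau_U>L_f(\alpha/\eta_1+\beta/\eta_2)$. By Cauchy–Schwarz, $\tau_V\tau_U>L_f^2(\alpha+\beta)^2$. Finally, $\tau_V\le\ell+\rho_L$, $\tau_U\le\ell+\rho_S$ and $L_f\ge\ell$.

Put $a^k=A(V^k-V^{k-1})$, $b^k=A(U^k-U^{k-1})$, $t=\sqrt{(\ell+\rho_L)/(\ell+\rho_S)}$, and

$$
\Phi^k=F(Z^k)-F^\star+\tfrac\beta{2t}\|b^k\|^2\ \ge0 .
$$

The next two lemmas hold whatever Step 3 returns.

**Lemma 3.4.** *Under Assumption 3.1, for $k\ge1$,*

$$
\Phi^{k+1}\le\Phi^k-\tfrac12\|R^{k+1}\|_\rho^2+\tfrac12\|2D^k-D^{k-1}\|_\rho^2 . \tag{6}
$$

**Lemma 3.5.** *For $k\ge1$,*

$$
\operatorname{dist}(0,\partial F(Z^k))\le\sqrt{\rho_+}\,\|R^k\|_\rho+\frac{\ell}{\sqrt{\rho_-}}\Big((1+\alpha)\|\Delta^k\|_\rho+\beta\|\Delta^{k-1}\|_\rho\Big). \tag{7}
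$$

We bound the last term of (6) by

$$
\|2x-y\|^2\le6\|x\|^2+3\|y\|^2 . \tag{8}
$$

This gives our first Lyapunov function and explains the threshold $1/3$:

$$
\mathcal E^k:=\Phi^k+\tfrac92\|D^k\|_\rho^2+\tfrac32\|D^{k-1}\|_\rho^2,\qquad
\mathcal E^{k+1}\le\mathcal E^k-\tfrac12\|R^{k+1}\|_\rho^2+\tfrac92\|D^{k+1}\|_\rho^2 . \tag{9}
$$

**Theorem 3.7.** *Let Assumptions 3.1 and 3.2 hold with $q<1/3$.*

*(i) The sequence $(Z^k,G^k,D^k)$ is bounded, its increments are square summable, and $D^k\to0$. The values $\Psi^k$, $F(Z^k)$ and $F(G^k)$ all tend to $F^\star$. Every cluster point of $(\theta^k)$ is a global minimizer of (3).*

*Suppose in addition that $\varepsilon_k=0$ for all $k$. Then:*

*(ii) The sequence $(Z^k,G^k,D^k)$ has finite length and converges to $(Z^\star,Z^\star,0)$ for some $Z^\star\in\mathcal Z^\star$. Moreover,*

$$
F(Z^k)-F^\star=o(1/k),\qquad\sum_k\big(F(G^k)-F^\star\big)<\infty .
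$$

*(iii) If $Y\notin\mathcal Y_0$, then $\|Z^k-Z^\star\|+\|G^k-Z^\star\|+\|D^k\|=O(\gamma^k)$ for some $\gamma<1$.*

### 3.3 Convergence analysis for a fixed number of gradient steps

In practice the inner loop has a fixed length, and it may reduce the residual only slightly. We now let Step 3 consist of $N\ge1$ gradient steps for each network $\mathcal H\in\{L,S\}$, started at the current weights:

$$
u_{j+1}=u_j+\eta\,J(u_j)^*\big(X-\mathcal H(u_j)\big),\qquad0\le j<N. \tag{10}
$$

Here $X$ is the corresponding block of $Z^{k+1}+D^k$, and $J$ is the Jacobian returned by backpropagation. The reduction factor can now be arbitrarily close to one, so Theorem 3.7 does not apply.

**Assumption 3.8.** There is $\nu<1/4$ with $\alpha(1+\alpha)\ell\le\nu\rho_L$ and $\beta(1+\beta)\ell\le\nu\rho_S$.

This implies Assumption 3.1, because $(\alpha+\beta)^2\le(1+\alpha^2)(1+\beta^2)$. It allows all penalties when $\alpha=\beta=0$, and all $\rho_L,\rho_S>3\ell$ when $\alpha=\beta=1/2$.

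Gradient steps act on the residual approximately as a slowly varying positive semidefinite operator. For $\mu\in(0,1]$, call a run **$(\mu,\delta)$-regular up to $K$** if there are operators $M_1,\dots,M_K$, self-adjoint for $\langle\cdot,\cdot\rangle_\rho$, such that

$$
0\preceq M_k\preceq(1-\mu)I,\qquad\|D^k-M_kR^k\|_\rho\le\delta\|R^k\|_\rho,\qquad\|M_k-M_{k-1}\|\le\delta\quad(k\ge2).
$$

Put $P_k=I-M_k$, $r_k=\langle R^k,P_kR^k\rangle_\rho^{1/2}$ and $r_0=0$. For any run and $k\ge3$, put $w_k=\sum_{j=0}^3\|R^{k-j}\|_\rho$.

**Lemma 3.9.** *Let Assumption 3.8 hold. There is $\delta=\delta(\mu,\nu)\in(0,\mu]$ with the following property. If a run is $(\mu,\delta)$-regular up to $K\ge3$, there are numbers $\mathcal F^3,\dots,\mathcal F^K$ such that*

$$
\Phi^k\le\mathcal F^k\le F(Z^k)-F^\star+C_1w_k^2,\qquad\mathcal F^{k+1}\le\mathcal F^k-\tfrac18r_{k+1}^2 .
$$

*The constant $C_1$ depends only on $\mu$, $\nu$ and upper bounds for $\ell/\rho_S$ and $1/t$.*

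We derive regularity from two conditions on a network, imposed on a ball around its initial weights:

$$
\sigma^2I\preceq J(u)J(u)^*\preceq\Lambda^2I, \tag{J1}
$$

$$
\|J(u')-J(u)\|\le\omega\Lambda,\qquad\|\mathcal H(u')-\mathcal H(u)-J(u)(u'-u)\|\le\omega\Lambda\|u'-u\|. \tag{J2}
$$

**Theorem 3.10.** *Fix $F,\alpha,\beta,Z^0$, an integer $N\ge1$ and numbers $\sigma,B_0>0$. Run Algorithm 1 with the inner loop (10), on networks with $\|G(\theta^0)\|\le B_0$. Consider either of the following cases.*

*(a) Assumption 3.8 holds, $\Lambda\ge\sigma$ and $0<\eta\le\Lambda^{-2}$. Both networks satisfy (J1) and (J2) on the ball of radius $\varrho$. Here $\varrho,\omega>0$ are constants determined by the fixed quantities and by $\rho_L,\rho_S,\Lambda,\eta$. They do not depend on the networks.*

*(b) Both networks are $C^1$ and satisfy $JJ^*\succeq\sigma^2I$ on the ball of radius $1+2\Gamma_0\sqrt N/\sigma$. Here $\Gamma_0$ is a constant determined by $F,\alpha,\beta,Z^0,B_0$. The step $\eta$ is sufficiently small, and $\rho_L=\rho_S$ exceeds a threshold that may depend on $\eta$ and on the networks.*

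*Then conclusions (i)–(iii) of Theorem 3.7 hold. Moreover, $\sum_k\|\theta^{k+1}-\theta^k\|<\infty$, and $\theta^k$ converges to a global minimizer of (3). If $Y\notin\mathcal Y_0$, it converges at a geometric rate.*

For a concrete generator, let $z_i$ be the patch of the latent input at voxel $i$. A two-layer convolutional network with $m$ filters has output

$$
\mathcal H(u)_i=m^{-1/2}\sum_{j=1}^mc_j\max\{\langle u_j,z_i\rangle,0\}. \tag{11}
$$

The fixed coefficients $c_j$ are uniform on $\{\pm1,\pm\mathrm i\}$, the filters $u_j$ start as standard Gaussians, and all are independent. We assume that the patches are nonzero and pairwise nonparallel.

**Corollary 3.11.** *For every $N\ge1$, the conclusions of Theorem 3.10 hold in each of the following settings.*

1. *Both networks have the form (11), Assumption 3.8 holds, and $\eta\sum_i\|z_i\|^2\le1$ for each network. The conclusions hold with probability tending to one as $m\to\infty$.*
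2. *Both networks are $C^1$, of any depth and width, and end with a trainable bias for each output entry. The initial weights and $\alpha,\beta$ are arbitrary. The step and penalties are as in case (b).*
3. *Each network has the form $u\mapsto s[\mathcal H_0(u^0+u/s)-\mathcal H_0(u^0)]$ of [14] and starts at $u=0$. Here $\mathcal H_0$ is any architecture that is $C^1$ near $u^0$ with a surjective Jacobian at $u^0$. Assumption 3.8 holds, $\eta$ is small, and then $s$ is large.*

**Remark 3.12.** In both theorems the limiting images minimize the convex objective (1). In these regimes the networks influence only the path and the choice among minimizers. Any gain over the classical L+S model with the same regularizers must come from that choice or from stopping early.

## 4 Sharpness examples

### 4.1 Setup

Take one pixel and one frame, with $A=W=1$ and $Y=0$, so that $F^\star=0$. Let $S(\theta_S)=\theta_S$, fitted exactly.

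In Sections 4.2 and 4.3, the penalties and $\alpha,\beta$ are arbitrary, $V^0=U^0=S^0=0$, and $x=\lambda_L/(6\rho_L)$. As long as $|L^k-D_L^k|\le6x$, the algorithm returns $V^{k+1}=U^{k+1}=S^{k+1}=D_S^{k+1}=0$. Dropping the subscript $L$ on $R$ and $D$, we then have

$$
R^{k+1}=D^k-L^k,\qquad D^{k+1}=D^k-L^{k+1},\qquad\Psi^k=\tfrac{\rho_L}2\big(|R^{k+1}|^2-|D^k|^2\big).
$$

### 4.2 Exact fits do not suffice for a general network

Let $L(\theta)=x(1+3e^{\mathrm i\theta})$ and $\theta^0=\pi$. Solve Step 3 exactly, so that $L^{k+1}$ is the point of this circle nearest to $D^k$. Then $(L^k,D^k)$ runs through the cycle

$$
(-2x,0)\to(-2x,2x)\to(4x,-2x)\to(-2x,0),
$$

with $\theta^k\in\{0,\pi\}$. The quantity $2\Psi^k/(\rho_Lx^2)$ takes the values $4,12,32$ in turn. For small $\alpha,\beta$, all hypotheses of [1, Theorem 3.8] hold, yet $\Psi^k$ does not converge. A cycle on a circle, for a different splitting, also appears in [10].

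### 4.3 The constant $1/3$

Let $L(\theta)=\theta$, so that (3) is convex, and let $q\ge1/3$. Choose $y\in[x,4x/3]$ with $y\le q(2x+y)$. Start from $L^0=6x$, and let the inner solver return $L^k=D^{k-1}-D^k$, where

$$
(D^1,D^2,D^3,D^4,D^5,\dots)=(2x,\,-y,\,x,\,-y,\,x,\dots).
$$

The residuals before the fits are

$$
(R^1,R^2,R^3,R^4,R^5,\dots)=(-6x,\ 4x,\ -2x-2y,\ 2x+y,\ -x-2y,\dots),
$$

with the last two entries repeating. Thus $|R^k|\le6x$ and $|D^k|\le q|R^k|$ for all $k$, so (5) holds with $\varepsilon_k=0$.

The outputs eventually alternate between $\pm(x+y)$. Taking $y=x$ shows that Theorem 3.7 fails at $q=1/3$. If $q>1/3$, we can take $y>x$. Then $\Psi^k$ eventually alternates between two values that differ by $\rho_L(y^2-x^2)$.

For $y=x$, each fit on the cycle is one gradient step of size $4/3$. This is the known step-size limit of convex linearized ADMM [17]. Theorem 3.7 shows that no nonlinear network and no inner solver can fail at a smaller $q$.

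### 4.4 The extrapolation range

Let $\alpha+\beta>1$, and take penalties with $\rho_L+\rho_S<\alpha+\beta-1$. Let both networks be the identity and fit them exactly, so that $q=0$ and $D^k=0$. Put

$$
c=\frac{\lambda_L+\lambda_S}{\alpha+\beta-1-\rho_L-\rho_S},\qquad v=\lambda_S+(\rho_S-\alpha)c .
$$

For $k\ge0$ define $U^k=-c(k+k_0)$ and $V^k=v-U^k$, with $k_0$ so large that $V^0>0>U^0$. Start the networks at $L^0=V^0+\beta c/\rho_L$ and $S^0=U^0$. For every $k\ge0$, the optimality conditions of Steps 1 and 2 read

$$
v+(1-\beta+\rho_L)c+\lambda_L=0,\qquad v+(\alpha-\rho_S)c-\lambda_S=0 .
$$

Both hold, so this unbounded sequence is the run of the algorithm. Hence the conclusions of Theorem 3.7 hold for all problems and all penalties exactly when $\alpha+\beta\le1$.

## 5 Conclusion

For an arbitrary inner solver, eADMM reaches a global minimizer when each fit reduces the residual by a fixed factor below $1/3$, and no larger constant works. For gradient steps on nondegenerate networks, one step per iteration is enough. In both cases the convergence is linear for almost all measurements. Appendix B describes what the analysis leaves out.

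## Appendix A. Proofs

### A.1 Proof of Lemma 2.1

Convexity gives

$$
F(Z)-F^\star\le\operatorname{dist}(0,\partial F(Z))\operatorname{dist}(Z,\mathcal Z^\star). \tag{12}
$$

It therefore suffices to prove $\operatorname{dist}(Z,\mathcal Z^\star)^p\le C(F(Z)-F^\star)$ on the compact set $\{F\le F^\star+E\}$. The distance and $F-F^\star$ are continuous semialgebraic functions with the same zeros. The Łojasiewicz inequality [22, Corollary 2.6.7] gives the bound for some $p$, which we may enlarge to at least $2$. It remains to obtain $p=2$ for almost all $Y$.

*Step 1: the null set.* The sets $C_g=\partial g(0)$ and $C_h=\partial h(0)$ are compact, convex and symmetric, so their relative interiors contain $0$. Let

$$
\mathcal K=\{y:A^*y\in C_g\cap C_h\}.
$$

For any convex function $\phi$, the union of the relative boundaries of the sets $\partial\phi(y)$ is Lebesgue null [19, Theorem 3.3]. Let $\mathcal Y_0$ be this union when $\phi$ is $\frac12\|\cdot\|^2$ plus the indicator of $\mathcal K$.

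Fix $Y\notin\mathcal Y_0$. Let $\bar y$ be its projection onto $\mathcal K$, and put $\Upsilon=A^*\bar y$. Since $Y\in\partial\phi(\bar y)$, the vector $Y-\bar y$ lies in the relative interior of the normal cone of $\mathcal K$ at $\bar y$. By the chain rule [21, Theorem 23.9], that cone is $A(\mathcal N_g+\mathcal N_h)$, where

$$
\mathcal N_g=\{V:g(V)=\langle\Upsilon,V\rangle\},\qquad\mathcal N_h=\{U:h(U)=\langle\Upsilon,U\rangle\}.
$$

Linear maps commute with relative interiors [21, Theorem 6.6]. Hence the affine set $\mathcal A=\{(V,U):A(V+U)=Y-\bar y\}$ meets $\operatorname{ri}(\mathcal N_g\times\mathcal N_h)$.

Expanding the square shows that, up to a constant, $F$ equals

$$
\tfrac12\|A(V+U)-Y+\bar y\|^2+\big[g(V)-\langle\Upsilon,V\rangle\big]+\big[h(U)-\langle\Upsilon,U\rangle\big]. \tag{13}
$$

The three terms are nonnegative, and they vanish together exactly on the nonempty set $\mathcal A\cap(\mathcal N_g\times\mathcal N_h)$. So this set is $\mathcal Z^\star$, and (13) equals $F-F^\star$.

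*Step 2: growth of each term.* The first term is at least a positive multiple of $\operatorname{dist}(Z,\mathcal A)^2$.

For the second, put $B=\Upsilon/\lambda_L$, which has operator norm at most one. Let $u,v$ be unit vectors, and let $v_0$ be the projection of $v$ onto $\ker(I-B^*B)$. For some $c>0$ depending only on $B$,

$$
2(1-\langle B,uv^*\rangle)=\|u-Bv\|^2+1-\|Bv\|^2\ge\|u-Bv\|^2+c\|v-v_0\|^2 .
$$

Also $Bv_0v_0^*\in\mathcal N_g$ and $\|uv^*-Bv_0v_0^*\|\le\|u-Bv\|+2\|v-v_0\|$. Hence $\operatorname{dist}(uv^*,\mathcal N_g)^2\le C(1-\langle B,uv^*\rangle)$. The distance to a convex cone is sublinear, so a singular value decomposition and Cauchy–Schwarz give

$$
\operatorname{dist}(V,\mathcal N_g)^2\le C\|V\|_*\big(\|V\|_*-\langle B,V\rangle\big).
$$

For the third term, write $\Upsilon=W^*y'$ with $\|y'\|_\infty\le\lambda_S$. Apply the $1\times1$ case of the last inequality to each entry of $WU$. On bounded sets, the term is then at least a positive multiple of $\operatorname{dist}(WU,\mathcal N')^2$. Here $\mathcal N'$ is a product of rays and copies of $\{0\}$, and $\mathcal N_h=\{U:WU\in\mathcal N'\}$. Since $\mathcal N'$ is polyhedral, Hoffman's bound [24] gives $\operatorname{dist}(U,\mathcal N_h)\le C\operatorname{dist}(WU,\mathcal N')$.

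*Step 3: the intersection.* Suppose that the relative interiors of two closed convex sets meet. Then, on bounded sets, the distance to their intersection is at most a constant times the larger of the two distances [20, Corollary 3]. Applying this to $\mathcal A$ and $\mathcal N_g\times\mathcal N_h$ gives $p=2$. ∎

### A.2 Proofs of Lemmas 3.4 and 3.5

The optimality conditions of Steps 1 and 2 are

$$
\begin{aligned}
-\rho_LR_L^{k+1}-A^*\big(A(V^{k+1}+\bar U^k)-Y\big)&\in\partial g(V^{k+1}),\\
-\rho_SR_S^{k+1}-A^*\big(A(\bar V^{k+1}+U^{k+1})-Y\big)&\in\partial h(U^{k+1}).
\end{aligned} \tag{14}
$$

Equivalently,

$$
-\rho_LR_L^{k+1}-\beta A^*b^k\in\partial_VF(V^{k+1},U^k),\qquad-\rho_SR_S^{k+1}-\alpha A^*a^{k+1}\in\partial_UF(Z^{k+1}).
$$

In each block, use the subgradient inequality for $g$ or $h$ and expand the quadratic $f$ exactly. Adding the two results gives

$$
F(Z^{k+1})-F(Z^k)\le-\langle R^{k+1},\Delta^{k+1}\rangle_\rho-\tfrac12\|a^{k+1}\|^2-\tfrac12\|b^{k+1}\|^2-\langle a^{k+1},\beta b^k+\alpha b^{k+1}\rangle .
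$$

By (4),

$$
-2\langle R^{k+1},\Delta^{k+1}\rangle_\rho=-\|R^{k+1}\|_\rho^2-\|\Delta^{k+1}\|_\rho^2+\|2D^k-D^{k-1}\|_\rho^2 .
$$

By Assumption 3.1 and the choice of $t$,

$$
\begin{aligned}
\|\Delta^{k+1}\|_\rho^2+\|a^{k+1}\|^2+\|b^{k+1}\|^2&\ge(1+\rho_L/\ell)\|a^{k+1}\|^2+(1+\rho_S/\ell)\|b^{k+1}\|^2\\
&\ge(\alpha+\beta)\big(t\|a^{k+1}\|^2+t^{-1}\|b^{k+1}\|^2\big).
\end{aligned}
$$

Bound both cross terms by $|\langle a,b\rangle|\le\frac t2\|a\|^2+\frac1{2t}\|b\|^2$. The terms in $a$ and $b$ then add up to $\frac\beta{2t}(\|b^k\|^2-\|b^{k+1}\|^2)$. This proves (6).

The conditions (14) at the previous index also show that

$$
\big(-\rho_LR_L^k+A^*(b^k-\beta b^{k-1}),\ -\rho_SR_S^k-\alpha A^*a^k\big)\in\partial F(Z^k).
$$

Taking norms proves (7). ∎

### A.3 A length estimate

Put $\chi=\sqrt{\rho_+}+2\ell(1+\alpha+\beta)/\sqrt{\rho_-}$.

**Lemma A.1.** *Let $3\le K\le\infty$, $\mu\in(0,1]$ and $c>0$. For $k\le K$, suppose that $\|D^k\|_\rho\le\|R^k\|_\rho$, and let $r_k$ be numbers with $\sqrt\mu\|R^k\|_\rho\le r_k\le\|R^k\|_\rho$. Suppose that numbers $(e_k)_{3\le k\le K}$ satisfy $e_3\le E$ and*

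$$
0\le e_k-(F(Z^k)-F^\star)\le C_1w_k^2,\qquad e_{k+1}\le e_k-cr_{k+1}^2 .
$$

*Then, with $\kappa,p$ from Lemma 2.1,*

$$
\sum_{k\le K}r_k\le2w_3+\frac{4p}{c\sqrt\mu}\Big(\kappa\chi E^{1/p}+\sqrt{C_1E}\Big). \tag{15}
$$

*If $K=\infty$, conclusions (ii) and (iii) of Theorem 3.7 hold, and $r_k$ decays geometrically when $Y\notin\mathcal Y_0$.*

*Proof.* For $k\ge3$, (4) gives $\|\Delta^k\|_\rho,\|\Delta^{k-1}\|_\rho\le2w_k$. So (7) gives $\operatorname{dist}(0,\partial F(Z^k))\le\chi w_k$.

The excess $e_k-(F(Z^k)-F^\star)$ is at most $\min\{E,C_1w_k^2\}$. Write $\Sigma_k=\sum_{j=0}^3r_{k-j}$. By (2) and the subadditivity of $x\mapsto x^{1-1/p}$,

$$
e_k^{1-1/p}\le C\,\Sigma_k,\qquad C=\mu^{-1/2}\big(\kappa\chi+E^{1/2-1/p}\sqrt{C_1}\big). \tag{16}
$$

Let $d_k=e_k^{1/p}-e_{k+1}^{1/p}$. Convexity of $x\mapsto x^p$ gives

$$
cr_{k+1}^2\le e_k-e_{k+1}\le p\,e_k^{1-1/p}d_k\le pC\,\Sigma_kd_k .
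$$

Hence $r_{k+1}\le\Sigma_k/8+2pCd_k/c$. Sum this from $k=3$ to any finite index below $K$. Each $r_j$ occurs in at most four of the $\Sigma_k$, so these terms can be absorbed on the left. This gives (15).

Now let $K=\infty$. Then $\|R^k\|_\rho$ and $\|D^k\|_\rho$ are summable. By (4), $(Z^k,G^k,D^k)$ has finite length and a limit of the form $(Z^\star,Z^\star,0)$.

By (16), $e_k\le E^{1/p}C\Sigma_k$ is summable. It is also nonincreasing, so $e_k=o(1/k)$. In particular $Z^\star\in\mathcal Z^\star$. Since $F$ is locally Lipschitz and $\|Z^k-G^k\|$ is summable, so is $F(G^k)-F^\star$.

If $p=2$, then for $k\ge7$,

$$
e_k\le4C^2\sum_{j=0}^3r_{k-j}^2\le\frac{4C^2}{c}(e_{k-4}-e_k).
$$

Thus $e_k$ and $r_k$ decay geometrically. Summing the increments in (4) from $k$ onward gives (iii). ∎

### A.4 Proof of Theorem 3.7

Put $c=(1-9q^2)/2>0$. By (5) and (9),

$$
0\le\mathcal E^{k+1}\le\mathcal E^k-c\|R^{k+1}\|_\rho^2+9\varepsilon_k\qquad(k\ge1).
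$$

Therefore $\mathcal E^k$ is bounded and $\sum_k\|R^k\|_\rho^2<\infty$. Coercivity of $F$ bounds $Z^k$, and (5) gives $\sum_k\|D^k\|_\rho^2<\infty$. By (4), all increments are square summable and $Z^k-G^k\to0$.

Now (7) and (12) give $F(Z^k)\to F^\star$. It follows that $F(G^k)\to F^\star$ and $\Psi^k\to F^\star$. By continuity of $G$, every cluster point $\theta^\star$ satisfies $F(G(\theta^\star))=F^\star$. This proves (i).

If $\varepsilon_k=0$ for all $k$, then $\|D^k\|_\rho\le\|R^k\|_\rho$. By (4), $\mathcal E^k-(F(Z^k)-F^\star)$ lies between $0$ and a constant times $w_k^2$. Lemma A.1 applies with $e_k=\mathcal E^k$, $r_k=\|R^k\|_\rho$ and $\mu=1$. It gives (ii) and (iii). ∎

### A.5 Proof of Lemma 3.9

Write $\mathsf dx^k=x^k-x^{k-1}$ and $|x|_M^2=\langle x,Mx\rangle_\rho$. Constants in $O(\cdot)$ depend only on $\mu$ and $\nu$. Since $\delta\le\mu$, regularity implies $\|D^k\|_\rho\le\|R^k\|_\rho$.

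If $0\preceq M\preceq I$ and $P=I-M$, convexity of the square in an eigenbasis of $M$ gives

$$
\|Px+My\|_\rho^2\le|x|_P^2+|y|_M^2 . \tag{17}
$$

Let $\bar a^k=a^k+\alpha\,\mathsf da^k$ and $\bar b^k=b^k+\beta\,\mathsf db^k$. For $3\le k\le K$ define

$$
\begin{aligned}
H^k&=|R^k|_{P_k}^2+|\mathsf dR^k|_{M_k}^2,& s_k&=|\mathsf dR^k|_{P_k}^2+|\mathsf d^2R^k|_{M_k}^2,\\
B^k&=\|\bar b^k\|^2-\beta\|b^k\|^2-\alpha\|a^k\|^2,& Q^k&=H^k+B^k+\tfrac12s_k .
\end{aligned}
$$

Fix $k$ and put $M=M_k$, $P=P_k$. Each $M_j$ with $|j-k|\le2$ lies within $2\delta$ of $M$. So (4) gives, for $j\in\{k,k+1\}$,

$$
\Delta^j=PR^j+M\mathsf d^2R^j+O\big(\delta(\|R^{j-1}\|_\rho+\|R^{j-2}\|_\rho)\big). \tag{18}
$$

*Step 1: bounds on $Q^k$.* Assumption 3.8, (17) and (18) give

$$
B^k\ge-\nu\|\Delta^k\|_\rho^2\ge-\nu(H^k+s_k)-O(\delta w_k^2).
$$

Hence $Q^k\ge-O(\delta w_k^2)$. For upper bounds we use $\|\Delta^k\|_\rho,\|\Delta^{k-1}\|_\rho\le2w_k$. We have $H^k+s_k=O(w_k^2)$ and

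$$
B^k\le4(1+2\beta)^2\frac{\ell}{\rho_S}w_k^2\le4\Big(1+\frac\ell{\rho_S}\Big)w_k^2,\qquad\frac\beta{2t}\|b^k\|^2\le\frac{w_k^2}{2t}.
$$

*Step 2: decrease of $Q^k$.* Let $k<K$. Replacing $M_{k+1}$ by $M$ changes $H^{k+1}$, $s_{k+1}$ and $r_{k+1}^2$ by $O(\delta w_{k+1}^2)$. From (17), (18) and the identity $2\langle x-y,x\rangle=\|x\|^2-\|y\|^2+\|x-y\|^2$, we obtain

$$
\begin{aligned}
2\langle\mathsf dR^{k+1},\Delta^{k+1}\rangle_\rho&=H^{k+1}-H^k+s_{k+1}+O(\delta w_{k+1}^2),\\
\|\mathsf d\Delta^{k+1}\|_\rho^2&\le2s_{k+1}+2s_k+O(\delta w_{k+1}^2).
\end{aligned}
$$

Next, subtract (14) at consecutive indices and use the monotonicity of $\partial g$ and $\partial h$:

$$
\begin{aligned}
-2\langle\mathsf dR^{k+1},\Delta^{k+1}\rangle_\rho&\ge2\langle a^{k+1}+\bar b^k,a^{k+1}\rangle+2\langle\bar a^{k+1}+b^{k+1},b^{k+1}\rangle\\
&\ge\|a^{k+1}\|^2-\|\bar b^k\|^2+\|b^{k+1}\|^2-\|\bar a^{k+1}\|^2\\
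&=B^{k+1}-B^k-\alpha(1+\alpha)\|\mathsf da^{k+1}\|^2-\beta(1+\beta)\|\mathsf db^{k+1}\|^2\\
&\ge B^{k+1}-B^k-\nu\|\mathsf d\Delta^{k+1}\|_\rho^2 .
\end{aligned}
$$

The equality uses

$$
\|\bar a^{k+1}\|^2=(1+\alpha)\|a^{k+1}\|^2-\alpha\|a^k\|^2+\alpha(1+\alpha)\|\mathsf da^{k+1}\|^2
$$

and its analogue for $\bar b^{k+1}$. Combining these estimates,

$$
Q^{k+1}-Q^k\le-\tfrac{1-4\nu}2(s_{k+1}+s_k)+O(\delta w_{k+1}^2).
$$

*Step 3: change in $\Phi^k$.* By regularity,

$$
2D^k-D^{k-1}=MR^{k+1}-M\mathsf d^2R^{k+1}+O(\delta w_{k+1}).
$$

Apply (17) with $x=-P^{-1}M\mathsf d^2R^{k+1}$ and $y=R^{k+1}$, and use $M^2P^{-1}\preceq M/\mu$. This gives

$$
\|2D^k-D^{k-1}\|_\rho^2\le|R^{k+1}|_M^2+s_{k+1}/\mu+O(\delta w_{k+1}^2).
$$

Then (6) yields

$$
\Phi^{k+1}-\Phi^k\le-\tfrac12r_{k+1}^2+\tfrac1{2\mu}s_{k+1}+O(\delta w_{k+1}^2).
$$

*Step 4: the Lyapunov function.* Define

$$
\mathcal F^k=\Phi^k+\frac{Q^k}{\mu(1-4\nu)}+\frac{4r_k^2+3r_{k-1}^2+2r_{k-2}^2+r_{k-3}^2}{16}. \tag{19}
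$$

The terms in $s_{k+1}$ from Steps 2 and 3 cancel, leaving

$$
\mathcal F^{k+1}-\mathcal F^k\le-\tfrac14r_{k+1}^2-\tfrac1{16}\sum_{j=0}^3r_{k-j}^2+O(\delta w_{k+1}^2).
$$

We have $w_k^2\le(4/\mu)\sum_{j=0}^3r_{k-j}^2$. So if $\delta$ is small in terms of $\mu$ and $\nu$, the right side is at most $-r_{k+1}^2/8$. For the same reason, Step 1 gives $\mathcal F^k\ge\Phi^k$ for small $\delta$. The upper bound on $\mathcal F^k$ also follows from Step 1. ∎

### A.6 Proof of Theorem 3.10

Set $\mu=\eta\sigma^2$, take $\delta=\delta(\mu,\nu)$ from Lemma 3.9, and put $\omega=\delta/(3N^2)$. In case (b) we use $\nu=1/8$, which is valid for large penalties. We first analyze one inner loop.

**Lemma A.2.** *Let $\eta\Lambda^2\le1$. In (10), put $y_j=X-\mathcal H(u_j)$, and suppose that $N\eta\Lambda\|y_0\|\le\tau$. On the ball of radius $\tau$ about $u_0$, assume (J1), and assume (J2) for pairs at distance at most $\tau$. Let $M(u)=(I-\eta J(u)J(u)^*)^N$. Then $0\preceq M(u_0)\preceq(1-\mu)I$ and*

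$$
\|y_N-M(u_0)y_0\|\le\delta\|y_0\|,\qquad\|M(u_N)-M(u_0)\|\le\delta,
$$

$$
\|u_N-u_0\|\le2\sqrt{N\eta}\,\langle y_0,(I-M(u_0))y_0\rangle^{1/2}.
$$

*Proof.* Let $J_j=J(u_j)$ and $\Omega=I-\eta J_0J_0^*$, so that $0\preceq\Omega\preceq(1-\mu)I$.

Let $j<N$, and suppose that $\|y_i\|\le\|y_0\|$ for $i\le j$. Each step up to $u_{j+1}$ then has length at most $\tau/N$, so these points stay in the ball. By (J2), $\eta\|J_jJ_j^*-J_0J_0^*\|\le2\omega$, and the linearization error of step $j$ is at most $\omega\|y_j\|$. Hence

$$
\|y_{j+1}-\Omega y_j\|\le3\omega\|y_j\|.
$$

Since $3\omega\le\mu$, we get $\|y_{j+1}\|\le\|y_j\|$, which completes the induction.

It follows that $\|y_j-\Omega^jy_0\|\le3j\omega\|y_0\|$ for $j\le N$. Also $\|M(u_N)-M(u_0)\|\le2N\omega$. These give the first two estimates.

Let $\Pi=\sum_{j<N}\Omega^j$. The displacement $u_N-u_0=\eta\sum_{j<N}J_j^*y_j$ differs from $\eta J_0^*\Pi y_0$ by at most

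$$
\eta\Lambda\omega\sum_{j<N}(1+3j)\|y_0\|\le2N^2\omega\sqrt\eta\,\|y_0\|\le\sqrt{\eta\mu}\,\|y_0\| .
$$

Moreover,

$$
\|\eta J_0^*\Pi y_0\|^2=\eta\langle y_0,\Pi(I-\Omega^N)y_0\rangle\le N\eta\langle y_0,(I-\Omega^N)y_0\rangle .
$$

Since $I-\Omega^N\succeq\mu I$, the last estimate follows. ∎

The next bounds do not depend on the networks or on the length of the run.

**Lemma A.3.** *Suppose that $\|G^0\|\le B_0$ and that the run is $(\mu,\delta)$-regular up to some $K\ge0$. Then*

$$
\sum_{k\le K}r_k\le\Gamma_1,\qquad\|R^{K+1}\|_\rho\le\Gamma_2,
$$

*with $\Gamma_1,\Gamma_2$ independent of $K$ and of the networks. If $\rho_L=\rho_S=\rho$ exceeds a threshold that may depend on $\mu$, one can take $\Gamma_1=\Gamma_0\sqrt{\rho/\mu}$ and $\Gamma_2=\Gamma_0$. Here $\Gamma_0$ depends only on $F,\alpha,\beta,Z^0,B_0$.*

*Proof.* Compare $V^1$ with $L^0$ in Step 1, and $U^1$ with $S^0$ in Step 2:

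$$
\begin{aligned}
g(V^1)+\tfrac{\rho_L}2\|R_L^1\|^2&\le f(L^0,U^0)+g(L^0),\\
f(\bar V^1,U^1)+h(U^1)+\tfrac{\rho_S}2\|R_S^1\|^2&\le f(\bar V^1,S^0)+h(S^0).
\end{aligned}
$$

These bound $V^1$, then $U^1$, and also $\|R^1\|_\rho$, independently of the penalties. Thus $\Phi^1+\frac12\|R^1\|_\rho^2\le E_0$, where $E_0$ depends only on $F,\alpha,\beta,Z^0,B_0$ and $t$.

For $1\le k\le K$, (6) gives

$$
\Phi^{k+1}+\tfrac12\|R^{k+1}\|_\rho^2\le\Phi^k+\tfrac12\big(2\|R^k\|_\rho+\|R^{k-1}\|_\rho\big)^2 . \tag{20}
$$

So the running maximum of $\Phi^k+\frac12\|R^k\|_\rho^2$ grows at most tenfold per step. It is at most $100E_0$ for $k\le\min\{3,K+1\}$. This settles the case $K\le2$.

Let $K\ge3$. Lemma 3.9 gives $\mathcal F^3\le100E_0+C_1w_3^2$, which is at most a constant $E$ independent of the networks. Lemma A.1, with $e_k=\mathcal F^k$ and $c=1/8$, provides $\Gamma_1$. By (20),

$$
\|R^{K+1}\|_\rho^2\le2E+4w_K^2\le2E+4\Gamma_1^2/\mu,
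$$

which provides $\Gamma_2$.

Now let $\rho_L=\rho_S=\rho\ge\max\{1,\ell\}$. Then $t=1$, and $E_0$ and $C_1$ do not depend on $\rho$. The subgradients of $g$ and $h$ are bounded. So (14) gives $\|R^k\|_\rho\le C\rho^{-1/2}$ as long as $Z^1,\dots,Z^k$ lie in $\{F\le F^\star+100E_0+1\}$, with $C$ independent of $\rho$ and $k$.

This applies for $k\le3$. For large $\rho$ we may therefore take $E=100E_0+1$, so that $E,\kappa,p$ are independent of $\mu$ and $\rho$. Since $\mathcal F^k$ is nonincreasing, the bound on $R^k$ then holds for all $k\le K$. Hence $w_3,w_K\le1$ for large $\rho$, and $\|R^{K+1}\|_\rho^2\le2E+4$.

Finally, $\chi/\sqrt\rho\to1$ as $\rho\to\infty$. For large $\rho$, (15) thus gives $\sum_{k\le K}r_k\le(2+64p\kappa E^{1/p})\sqrt{\rho/\mu}$. ∎

*Choice of constants.* We arrange that both networks satisfy (J1) on a ball of radius $\varrho$, that they satisfy (J2) for pairs in this ball at distance at most $\tau$, and that

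$$
N\eta\Lambda\Gamma_2/\sqrt{\rho_-}\le\tau,\qquad2\sqrt{N\eta/\rho_-}\,\Gamma_1+\tau\le\varrho . \tag{21}
$$

In case (a), define $\tau$ and $\varrho$ by equality in (21). Neither depends on the networks.

In case (b), put $\varrho=1+2\Gamma_0\sqrt N/\sigma$. Let $\Lambda$ be the maximum of $\|J\|$ over the two closed balls, and take any $\eta\le\Lambda^{-2}$. This fixes $\mu,\delta,\omega$. By uniform continuity of the Jacobians, (J2) holds for pairs within some distance $\tau\in(0,1]$. For large $\rho$, the first inequality of (21) holds. The second holds because $2\sqrt{N\eta/\rho}\,\Gamma_1=2\Gamma_0\sqrt N/\sigma$.

*Induction.* Suppose that Lemma A.2 applies to both networks in iterations $0,\dots,K-1$. For $K=0$ this is vacuous. Let $M_k$ be block diagonal, with blocks $M(\theta_L^{k-1})$ and $M(\theta_S^{k-1})$. Each inner loop starts with a block of $R^k$ as its residual and ends with the same block of $D^k$. So the run is $(\mu,\delta)$-regular up to $K$, and

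$$
\|\theta_L^k-\theta_L^{k-1}\|,\ \|\theta_S^k-\theta_S^{k-1}\|\le2\sqrt{N\eta/\rho_-}\;r_k\qquad(1\le k\le K). \tag{22}
$$

By Lemma A.3 and (21), the current weights of each network lie within $\varrho-\tau$ of the initial ones. For the same reason, each block $y_0$ of $R^{K+1}$ satisfies $N\eta\Lambda\|y_0\|\le\tau$. Hence Lemma A.2 applies in iteration $K$ as well.

The run is therefore regular for all $K$. Lemmas 3.9 and A.1 give conclusions (ii) and (iii) of Theorem 3.7, and (ii) implies (i). By (22), the weights have finite length, with geometrically decaying increments if $Y\notin\mathcal Y_0$. Their limit $\theta^\star$ satisfies $G(\theta^\star)=Z^\star$, so it is a global minimizer of (3). ∎

### A.7 Proof of Corollary 3.11

In setting 2, the bias gives $JJ^*\succeq I$ everywhere, so case (b) applies with $\sigma=1$.

In setting 3, the initial output is zero. As $s\to\infty$, the Jacobian converges uniformly on each fixed ball to the Jacobian of $\mathcal H_0$ at $u^0$. Choose $\sigma>0$ and $\Lambda$ so that the singular values of both limiting Jacobians lie strictly between them. Case (a) then applies for $\eta\le\Lambda^{-2}$ and large $s$.

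In setting 1, consider one network. For the pair, use the smaller $\sigma$ and the larger $\Lambda$. Put $\Lambda^2=\sum_i\|z_i\|^2$. The Jacobian is

$$
(J(u)v)_i=m^{-1/2}\sum_jc_j\mathbf 1[\langle u_j,z_i\rangle>0]\,\langle v_j,z_i\rangle ,
$$

so $\|J(u)\|\le\Lambda$ by Cauchy–Schwarz. Also $\mathbb E\|\mathcal H(u^0)\|^2\le\Lambda^2$. Given $\zeta>0$, Markov's inequality provides $B_0$, independent of $m$, such that $\|G^0\|\le B_0$ with probability at least $1-\zeta$.

Identify $\mathbb C$ with $\mathbb R^2$. By the law of large numbers, $J(u^0)J(u^0)^*\to\frac12\mathsf K\otimes I_2$ in probability, where

$$
\mathsf K_{ii'}=\langle z_i,z_{i'}\rangle\,\mathbb P\big(\langle u_1^0,z_i\rangle>0,\ \langle u_1^0,z_{i'}\rangle>0\big).
$$

This matrix is positive definite when the $z_i$ are nonzero and pairwise nonparallel [13, Theorem 3.1]. Put $\sigma^2=\lambda_{\min}(\mathsf K)/4$, and take $\varrho,\omega$ from case (a). They do not depend on $m$.

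We now count changes of activation, as in [13]. Let $\|u-u^0\|\le\varrho$ and $s=m^{-1/3}$. At most $\varrho^2/s^2$ filters have moved by more than $s$. Any other filter can change its indicator at voxel $i$ only if $|\langle u_j^0,z_i\rangle|\le s\|z_i\|$, an event of probability at most $s$. If $n_i$ indicators change at voxel $i$, then $\|J(u)-J(u^0)\|^2\le\sum_in_i\|z_i\|^2/m$. Therefore

$$
\mathbb E\sup_{\|u-u^0\|\le\varrho}\|J(u)-J(u^0)\|^2\le\Lambda^2(1+\varrho^2)\,m^{-1/3}.
$$

Finally,

$$
\mathcal H(u')-\mathcal H(u)=\int_0^1J\big(u+x(u'-u)\big)(u'-u)\,dx .
$$

So (J1) and (J2) hold on the ball with probability tending to one. Since $\zeta$ was arbitrary, the claim follows. ∎

## Appendix B. Limitations

Both theorems require networks expressive enough to keep reducing the fitting residual. Section 4.2 shows that some hypothesis beyond those of [1] is needed, but we do not characterize convergence for underparameterized networks. Theorem 3.7 does not bound the weights, because an arbitrary solver can move them without changing the output. Adam is covered when its fits satisfy (5) with $q<1/3$, but not for an arbitrary fixed number of steps. The width and penalty thresholds in Corollary 3.11 depend on the constants of Lemma 2.1 and are not explicit. As in the analysis of [1], Steps 1 and 2 are solved exactly.
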